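\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\SvN}{S_{\rm vN}}

\begin{document}

\title{Generalized random Bures states at the threshold $n=2$:\\ purity, entropy and entanglement spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized Bures measure on $N\times N$ density matrices when its parameter $n$ tends to $2$, where the measure ceases to be normalizable. In this limit the average purity and entropy are given, uniformly in $N$, by explicit functions of $(2-n)N^2$. When $N\to\infty$ and $(2-n)N^2\to\alpha\in\,]0,\infty[$, the spectrum converges to that of a random state of infinite rank, and we find three kinds of statistics in it. The largest eigenvalues, after an independent random dilation, form the determinantal process with the Macdonald kernel. In the bulk, the logarithms of the eigenvalues have statistics intermediate between Poisson and Wigner--Dyson. The smallest eigenvalue is governed by a Jacobi theta function. We also obtain both tails of the limiting purity distribution. Its lower tail is $\exp\{-(24+o(1))/(\pi S)^2\}$ as $S\to0$, for every such $\alpha$.
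\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why look at $n=2$?}

A large random density matrix is usually highly mixed. Under the Hilbert--Schmidt and Bures measures, its purity $\Sigma_2=\sum_i\lambda_i^2$ is of order $1/N$, and no eigenvalue survives when the dimension $N$ tends to infinity.

Borot and Nadal \cite{BN} placed these two measures in the family of \emph{generalized Bures measures}, with eigenvalue density
\begin{equation}\label{eq:bures}
\boxed{\mathcal P_{B,n}(\lambda)\propto\delta\Big(\sum_i\lambda_i-1\Big)\,
\frac{\prod_{i<j}(\lambda_i-\lambda_j)^2}{\prod_{i,j}(\lambda_i+\lambda_j)^{n/2}}}
\end{equation}
This is the $O(n)$ matrix model at fixed trace. The Hilbert--Schmidt case is $n=0$, the Bures case is $n=1$, and for $N\geq2$ the density is no longer integrable at $n=2$. For fixed $n\in\,]0,2[$, their saddle point computation gives $\av{\Sigma_2}\sim\bar s(n)/N$.

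The constant $\bar s(n)$ diverges like $(2-n)^{-1/2}$. Since a purity is at most $1$, the formula has to fail once $2-n$ is of order $N^{-2}$. We ask what the states look like there. \emph{Can $n$ be tuned with $N$ so that the spectrum of a generalized Bures state has a nontrivial limit in infinite dimension?} We show that it can, and that the limit is exactly solvable.

\subsection{Earlier work on purity and entropy}

For $n=0$, the average entropy is given by Page's formula \cite{Page}, and the large deviations of the purity were found in \cite{NMV}. For $n=1$, the moments of the purity are known \cite{SZ,OSZ}, and the ensemble without trace constraint is Pfaffian \cite{FK}. This structure led to an exact average entropy, conjectured in \cite{SK} and proved in \cite{Wei}, and recently to recursions for the spectral moments \cite{WHW}. Average entropies are also known for a different interpolation between $n=0$ and $n=1$ \cite{WW}, and for the Bogoliubov--Kubo--Mori ensemble \cite{SW}.

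These methods use integrable structures that are not known for \eqref{eq:bures} at other values of $n$. The planar solutions of the $O(n)$ model, in \cite{BN} for $n<2$ and in \cite{KS} for $n=2$, take $N\to\infty$ first and describe a deterministic spectrum. To our knowledge the joint limit of \eqref{eq:bures} has not been considered. No saddle point describes it, because the purity remains random.

\subsection{Relation with strict partitions and critical statistics}

Our limit resembles Kingman's passage from Dirichlet to Poisson--Dirichlet distributions \cite{Kingman}. The processes that appear in it are known from other problems. The one describing the largest eigenvalues was obtained by Petrov \cite{Petrov} from Borodin's measures on strict partitions \cite{Borodin}, which come from projective characters of the infinite symmetric group. The bulk kernel has the $\sin/\sinh$ form proposed for level statistics at the Anderson transition \cite{MCIN,MNS,KM}.

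The link comes from a change of variables. In the variables $\ln\lambda_i$, the law \eqref{eq:bures} is a gas with short-range repulsion, in which the $k$-th gap from the bottom is under pressure $(2-n)k^2/2$. We prove that, when $n\to2$ and this pressure stays of order one, it determines the local statistics. They can then be computed in a gas with $n=2$, which is a free Fermi gas by Cauchy's determinant identity (see \cite{Kostov}).

\subsection{Outline}

Section~\ref{sec:results} states the results. Section~\ref{sec:gas} sets up the gas and its loop equations. The largest eigenvalues are treated in Section~\ref{sec:top}, the averages in Section~\ref{sec:mean}, the purity distribution in Section~\ref{sec:tail}, and the rest of the spectrum in Section~\ref{sec:bulk}. Two appendices contain the explicit integrals.

\section{Statistical properties near $n=2$}\label{sec:results}

\subsection{Notation and the predictions at fixed $n$}

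We take $0\leq n<2$ and order the eigenvalues as $\lambda_1<\dots<\lambda_N$. We write
\[
\eps=2-n,\qquad \alpha_N=\eps N^2,\qquad \Sigma_q=\sum_i\lambda_i^q,\qquad \SvN=-\sum_i\lambda_i\ln\lambda_i ,
\]
and brackets denote expectations. To a number $\alpha>0$ we attach
\[
\nu=\sqrt{\tfrac14-\alpha}\ \in\ [0,\tfrac12[\ \cup\ i\mathbb R_+,\qquad c=\cos\pi\nu>0 .
\]
Formulas at $\nu=0$ are understood by continuity.

The results of \cite{BN} involve the mean $\bar s$ of $N\Sigma_2$, a transition point $s_1$, and a rate function $\Phi_{II}(s)$ at speed $N^2$ which applies to the right of $s_1$. If one lets $n\to2$ in their expressions, one finds
\begin{equation}\label{eq:BNlimit}
\frac{\bar s}{N}\sim\frac{16}{3\pi\sqrt{\alpha_N}},\qquad s_1\to\frac{12}{\pi^2},\qquad \Phi_{II}(s)\to\frac{24}{\pi^2s^2}.
\end{equation}
We use \eqref{eq:BNlimit} only for comparison.

\subsection{Our results}

\subsubsection{Largest eigenvalues}

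Let $\nabla=\{\omega_1\geq\omega_2\geq\dots\geq0:\ \sum_i\omega_i\leq1\}$, and let $\lambda^\downarrow=(\lambda_N,\dots,\lambda_1,0,\dots)\in\nabla$. We denote by $K_\nu$ the modified Bessel function of the second kind.

\begin{theorem}\label{th:top}
Let $N\to\infty$ and $\alpha_N\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\alpha=0$, then $\lambda_N\to1$ in probability.
\item[(b)] If $\alpha=\infty$, then $\lambda_N\to0$ in probability.
\item[(c)] If $0<\alpha<\infty$, then $\lambda^\downarrow$ converges in law in $\ell^1$ to a random sequence $\omega$ of positive numbers with sum $1$. If $T$ is an independent Gamma variable of shape $\alpha/2$, the points $T\omega_i$ form the determinantal process on $]0,\infty[$ with the Macdonald kernel
\begin{equation}\label{eq:mac}
\boxed{\mathcal K_\alpha(x,x')=\frac{\cos\pi\nu}{2\pi^2}\sqrt{xx'}\int_1^\infty K_\nu\Big(\frac{tx}2\Big)K_\nu\Big(\frac{tx'}2\Big)\,t\,\dd t}
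\end{equation}
\end{enumerate}
\end{theorem}

By \cite[Theorem 3.2 and Remark 4]{Petrov}, the law of $\omega$ is the limit of Borodin's measures, with the same parameter $\alpha$.

\subsubsection{Average purity and entropy}

With $\psi=\Gamma'/\Gamma$, define
\begin{equation}\label{eq:mq}
\boxed{m_q(\alpha)=\frac{\cos\pi\nu}{2\pi}\,\frac{\Gamma(q)\Gamma(\frac\alpha2)}{\Gamma(q+\frac\alpha2)}\,
\frac{\Gamma(1+\frac q2+\nu)\Gamma(1+\frac q2-\nu)}{\Gamma(\frac{q+1}2)\Gamma(\frac{q+3}2)}}
\end{equation}
\begin{equation}\label{eq:h}
\boxed{h(\alpha)=\psi\Big(1+\frac\alpha2\Big)+\frac12-\frac{\psi(\frac32+\nu)+\psi(\frac32-\nu)}2}
\end{equation}

\begin{theorem}\label{th:mean}
For every fixed $q\geq1$, as $n\to2$,
\[
\sup_{N\geq1}\Big|\frac{\av{\Sigma_q}}{m_q(\alpha_N)}-1\Big|\to0,\qquad
\sup_{N\geq1}\big|\av{\SvN}-h(\alpha_N)\big|\to0 .
\]
\end{theorem}

Thus \eqref{eq:h} plays the role of Page's formula. For the purity,
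\[
m_2(\alpha)=\frac{4(4\alpha+3)}{3\pi\,\alpha(\alpha+2)}\;\nu\cot\pi\nu .
\]
This tends to $1$ when $\alpha\to0$. It is equivalent to $16/(3\pi\sqrt\alpha)$ when $\alpha\to\infty$, in agreement with \eqref{eq:BNlimit}.

\subsubsection{Purity distribution}

\begin{theorem}\label{th:tail}
Let $N\to\infty$ and $\alpha_N\to\alpha\in\,]0,\infty[$. If $S=S_N\to0$ and $\liminf NS>12/\pi^2$, then
\begin{equation}\label{eq:left}
\boxed{\ln\Pb(\Sigma_2\leq S)\sim-\frac{24}{\pi^2S^2}}
\end{equation}
The limiting purity $\Sigma_2(\omega)$ also satisfies \eqref{eq:left} when $S\to0$, and
\begin{equation}\label{eq:right}
\boxed{\Pb\big(\Sigma_2(\omega)\geq1-\delta\big)\sim\frac{\cos\pi\nu}{\pi\alpha}\Big(\frac\delta2\Big)^{\alpha/2}\quad\textrm{as }\delta\to0}
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:left} involves neither $\alpha$ nor $N$. At $S=s/N$ it is the value suggested by \eqref{eq:BNlimit}, and it holds on all scales between $1/N$ and $1$. We do not treat $NS\leq12/\pi^2$, which corresponds to regime {\bf I} of \cite{BN}.

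\subsubsection{Bulk and smallest eigenvalues}

Let $g_k=\ln(\lambda_{k+1}/\lambda_k)$ be the gaps of the entanglement spectrum. Let $\Xi_\alpha$ be the stationary determinantal process on $\mathbb R$ with kernel
\begin{equation}\label{eq:bulk}
\boxed{\frac{\cot\pi\nu}{\pi}\,\frac{\sinh\nu(y-y')}{\sinh(y-y')}}
\end{equation}
Its density is $\varrho=\nu\cot(\pi\nu)/\pi$. Its \emph{gap sequence} is the two-sided sequence of gaps seen from a typical point, that is, under the Palm measure.

\begin{theorem}\label{th:bulk}
Let $n\to2$ and $N\to\infty$. Let $k\geq1$ be an index with $N-k\to\infty$. Convergence of sequences is in the sense of finite-dimensional distributions.
\begin{enumerate}
\item[(a)] If $\eps k^2\to\alpha\in\,]0,\infty[$, then $(g_{k+j})_{j\in\mathbb Z}$ converges to the gap sequence of $\Xi_\alpha$.
\item[(b)] If $\eps k^2\to0$, then $\big(\frac\eps2(k+j)^2g_{k+j}\big)_{j\geq0}$ converges to a sequence of independent standard exponential variables.
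\item[(c)] If $\eps N\ln N\to0$, then for $0<z<1$,
\[
\boxed{\Pb\big(\lambda_1^{\,1-n/2}\geq z\big)\to\sum_{m\in\mathbb Z}(-1)^mz^{m^2}}
\]
\end{enumerate}
\end{theorem}

At unit density, $\Xi_\alpha$ interpolates between the Poisson process ($\alpha\to0$) and the sine process ($\alpha\to\infty$). When $\alpha_N\to\alpha\in\,]0,\infty[$, Theorems~\ref{th:top} and~\ref{th:bulk} cover every position in the spectrum. In particular, the statistics near $k=vN$ with $0<v<1$ are those of $\Xi_{\alpha v^2}$, so level repulsion fades continuously as one moves down the spectrum of a single state. Parts (a) and (b) also allow $\alpha_N\to\infty$, but we make no claim about indices with $\eps k^2\to\infty$.

\section{The gas in logarithmic variables}\label{sec:gas}

\subsection{Removing the trace constraint}

We need an auxiliary parameter $a\geq0$, and we allow $n=2$ when $a>0$. Set
\[
\theta_k=\frac{\eps k^2}2+ak,\qquad u_n(d)=n\ln(1+e^{-d})-2\ln(1-e^{-d}),\qquad u=u_2 .
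\]
For $d>0$ we have
\begin{equation}\label{eq:u}
0\leq u_n(d)\leq u(d)\leq\frac4{e^d-1},\qquad -u_n'(d)\geq2e^{-d}.
\end{equation}
Let $Q_N$ be the probability measure on $0<x_1<\dots<x_N$ with density
\begin{equation}\label{eq:Q}
\begin{aligned}
&\frac1{Z_N}\prod_{i<j}\frac{(x_j-x_i)^2}{(x_i+x_j)^n}\prod_jx_j^{a-n/2}e^{-x_j}\\
&\qquad=\frac1{Z_N}\prod_{i<j}e^{-u_n(y_j-y_i)}\prod_jx_j^{\theta_j-\theta_{j-1}-1}e^{-x_j},
\end{aligned}
\end{equation}
where $y_j=\ln x_j$. Put $p_q=\sum_ix_i^q$. By homogeneity, $p_1$ is a Gamma variable of shape $\theta_N$, independent of $\lambda=x/p_1$. For $a=0$, the vector $\lambda$ has the law \eqref{eq:bures} and $\theta_N=\alpha_N/2$. For a function $F$ homogeneous of degree $D\geq0$, it follows that
\begin{equation}\label{eq:lift}
\av{F(\lambda)}=\frac{\Gamma(\theta_N)}{\Gamma(\theta_N+D)}\,\av{F(x)} .
\end{equation}

\subsection{Pressure}

In the coordinates $(g_1,\dots,g_{N-1},y_N)$, the density of $Q_N$ is proportional to
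\begin{equation}\label{eq:gaps}
\exp\Big\{\theta_Ny_N-\sum_{k<N}\theta_kg_k-\sum_{i<j}u_n(y_j-y_i)-\sum_ix_i\Big\}.
\end{equation}
So $\theta_k$ is the pressure on the $k$-th gap. We measure the crowding below and above $x_k$ by
\[
A_k=\sum_{i\leq k}\frac{x_i}{x_k},\qquad B_k=x_k+\sum_{j\geq k}\frac{x_k}{x_j}.
\]

\begin{lemma}\label{le:pressure}
\begin{enumerate}
\item[(i)] The gaps can be coupled with independent standard exponential variables $E_k$ so that $g_k\geq E_k/\theta_k$ for all $k<N$.
\item[(ii)] $\av{A_k}\leq1+\theta_k$ and $\av{B_k}\leq1+\theta_k$ for all $k\leq N$.
\item[(iii)] $\av{g_k}\leq1/\theta_k+3+2\ln(1+\theta_{k+1})$ for all $k<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all coordinates in \eqref{eq:gaps} except $g_k=t$. The conditional density is proportional to $e^{-\theta_kt-W(t)}$, where
\[
W(t)=\sum_{i\leq k<j}u_n(y_j-y_i)+\sum_{i\leq k}x_i
\]
decreases from $+\infty$ to $0$. This conditional law therefore dominates the exponential law of rate $\theta_k$. So does the law of $g_k$ given $g_1,\dots,g_{k-1}$, and successive quantile couplings give (i).

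Integration by parts gives $\av{-W'(g_k)}=\theta_k$. By \eqref{eq:u},
\[
-W'\geq2\sum_{i\leq k<j}\frac{x_i}{x_j}+\sum_{i\leq k}x_i\geq\max(A_{k+1},B_k)-1 .
\]
Together with $A_1=1$ and $B_N\leq1+p_1$, this proves (ii).

For (iii), view $e^{-W}$ as the distribution function of a positive variable $\zeta$. Conditionally, $g_k$ is the sum of an exponential variable of rate $\theta_k$ and of $\zeta$ tilted by $e^{-\theta_k\zeta}$. Tilting lowers the mean of $\zeta$. By \eqref{eq:u} we have $W(t)\leq D/(e^t-1)$, where $D=4A_kB_{k+1}$ does not depend on $t$. The mean of $\zeta$ is thus at most
\[
\int_0^\infty\min\Big(1,\frac D{e^t-1}\Big)\dd t\leq1+\ln(1+D)\leq3+\ln A_k+\ln B_{k+1}.
\]
We conclude by (ii) and Jensen's inequality.
\end{proof}

Since $\lambda_i\leq e^{-(g_i+\dots+g_{N-1})}$ and $\theta_k\leq\theta_N$, part (i) gives, for $q>0$,
\begin{equation}\label{eq:smallq}
\av{\Sigma_q}\leq\sum_{l\geq0}\Big(\frac{\theta_N}{\theta_N+q}\Big)^l=1+\frac{\theta_N}q .
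\end{equation}

\subsection{Loop equations}

Let $F$ be a monomial in $p_1,p_3,p_5,\dots$, and set $p_0=N$. We integrate by parts in \eqref{eq:Q} along the vector field $\sum_ix_i^{2m+1}\partial_{x_i}$. There is no boundary term at $0$, because $\theta_1>0$. The result is
\begin{equation}\label{eq:loop}
\begin{aligned}
\av{p_{2m+1}F}={}&\sum_{r=0}^{2m}\Big(1-(-1)^r\frac n2\Big)\av{p_rp_{2m-r}F}+a\av{p_{2m}F}\\
&+\sum_{r\ \rm odd}r\,\av{p_{r+2m}\,\partial_{p_r}F}.
\end{aligned}
\end{equation}
Every even power sum comes with a factor $\eps$ or $a$. This makes the equations close in the limit.

\begin{proposition}\label{pr:loop}
Let $\eps\to0$, $a\to0$ and $\theta_N\to\theta\in\,]0,\infty]$. All joint moments of the variables $v_m=p_{2m+1}/\theta_N^{m+1}$, $m\geq0$, have finite limits, which depend only on $\theta$. If $\theta=\infty$, then $\av{v_m}\to2^m{\rm Cat}_m$, where ${\rm Cat}_m$ is the Catalan number.
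\end{proposition}

\begin{proof}
Give $v_m$ the degree $2m+1$, and let $F$ be a monomial in the $v_m$. For $m=0$, \eqref{eq:loop} reads $\av{v_0F}=(1+\deg F/\theta_N)\av F$. For $m\geq1$ it reads
\[
\av{v_mF}=\frac{2+n}2\sum_{r+s=m-1}\av{v_rv_sF}+\frac1{\theta_N}\sum_r(2r+1)\av{v_{r+m}\partial_{v_r}F}+\av{RF},
\]
where $R$ collects the terms with even power sums. The inequality $p_{2r}^2\leq p_{2r-1}p_{2r+1}$ gives
\[
0\leq R\leq\frac{\eps N+a}{\sqrt{\theta_N}}\,(v_m+v_{m-1})+\eps\sum_{r+s=m-1}v_rv_s .
\]
Moreover $(\eps N+a)/\sqrt{\theta_N}\leq\sqrt{2\eps}+\sqrt a\to0$. The term $o(1)\av{v_mF}$ can be moved to the left-hand side, and all remaining terms have lower degree than $v_mF$. The first claim follows by induction on the degree. For $\theta=\infty$, the limiting recursion is solved by the constants defined by $v_0=1$ and $v_m=2\sum_{r+s=m-1}v_rv_s$, which are $2^m{\rm Cat}_m$.
\end{proof}

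We also record a bound valid for $a=0$ and all $n\in[0,2[$. Taking $m=1$ and $F=1$ in \eqref{eq:loop} gives $\av{p_3}\leq2\theta_N(\theta_N+1)+\eps N\av{p_2}$. Now $\eps N\leq2\sqrt{\theta_N}$ and $\av{p_2}^2\leq\theta_N\av{p_3}$, so $\eps N\av{p_2}\leq2\theta_N^2+\av{p_3}/2$. Hence
\begin{equation}\label{eq:p3}
\av{p_3}\leq8\theta_N(\theta_N+1),\qquad\av{\Sigma_3}\leq\frac8{\theta_N+2}.
\end{equation}

\section{Largest eigenvalues}\label{sec:top}

Part (a) of Theorem~\ref{th:top} follows from $\av{1/\lambda_N}=\av{A_N}\leq1+\theta_N$, and part (b) follows from \eqref{eq:p3}. In the rest of this section, $\theta=\alpha/2\in\,]0,\infty[$.

\subsection{Existence of the limit}

The set $\nabla$ is compact for coordinatewise convergence. As in \cite{PetrovRW}, we use $\Sigma_3,\Sigma_5,\dots$ as coordinates on it. These functions are continuous because $\omega_i\leq1/i$. They separate points because their asymptotics determine $\omega_1$, then $\omega_2$, and so on. Their joint moments converge by Proposition~\ref{pr:loop} and \eqref{eq:lift}. By the Stone--Weierstrass theorem, there is a random $\omega\in\nabla$, whose law depends only on $\theta$, such that
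\begin{equation}\label{eq:univ}
(p_1,\lambda^\downarrow)\to(T,\omega)\ \textrm{ in law whenever }\eps\to0,\ a\to0,\ \theta_N\to\theta .
\end{equation}
Here $T$ is Gamma of shape $\theta$ and independent of $\omega$. To identify $\omega$, we are free to take $\eps=0$.

\subsection{A determinantal gas}\label{sec:det}

For a continuous function $w:\mathbb R\to[0,1]$, consider the operators on $L^2(\mathbb R)$
\[
\mathsf L_w(y,y')=\frac c{2\pi}\,\frac{\sqrt{w(y)w(y')}}{\cosh\frac{y-y'}2},\qquad \mathsf K_w=\mathsf L_w(1+\mathsf L_w)^{-1}.
\]
The operator $\mathsf L_1$ has Fourier symbol $c/\cosh\pi p$, so $0\leq\mathsf L_w\leq c$. The operator $\mathsf K_w$ has the continuous kernel
\begin{equation}\label{eq:Kw}
\mathsf K_w(y,y')=\mathsf L_w(y,y')-\big(\mathsf L_w(y,\cdot),(1+\mathsf L_w)^{-1}\mathsf L_w(\cdot,y')\big),
\end{equation}
and $0\leq\mathsf K_w(y,y)\leq cw(y)/2\pi$. Since $0\leq\mathsf K_w\leq1$, it defines a determinantal process $X_w$ \cite{Soshnikov}. The variance of the number of points of $X_w$ in a set is at most its mean.

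\begin{lemma}\label{le:cont}
If $w_j\to w$ pointwise, then the kernels $\mathsf K_{w_j}$ converge pointwise and boundedly to $\mathsf K_w$, and $X_{w_j}\to X_w$ in law.
\end{lemma}

\begin{proof}
By dominated convergence, $\mathsf L_{w_j}\to\mathsf L_w$ strongly and $\mathsf L_{w_j}(y,\cdot)\to\mathsf L_w(y,\cdot)$ in $L^2$. The resolvents converge strongly as well, so \eqref{eq:Kw} converges. The $m$-point functions then converge and are bounded by $(c/2\pi)^m$, which implies convergence in law.
\end{proof}

We use the following weights.
\begin{itemize}
\item For $w=1$, the process is $\Xi_\alpha$ (Appendix~\ref{app:int}).
\item For $w_0(y)=\exp(-e^y)$, the operator $\mathsf L_{w_0}$ has kernel $\frac c\pi e^{-(x+x')/2}/(x+x')$ in the variable $x=e^y$. By \cite[Section 3.2, formulas (13) and (14)]{Petrov}, the operator $\mathsf K_{w_0}$ then has kernel $\mathcal K_\alpha$.
\item For $w_a(y)=\exp(ay-e^y)$ with $0<a\leq1$, the operator $\mathsf L_{w_a}$ is of trace class. The process has a finite number $\mathcal N$ of points, and the weight of a configuration is proportional to
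\[
\det\mathsf L_{w_a}(y_i,y_j)=\Big(\frac c{2\pi}\Big)^{\mathcal N}\prod_iw_a(y_i)\prod_{i<j}e^{-u(y_j-y_i)},
\]
by Cauchy's identity. Given $\mathcal N=N$, its law is therefore $Q_N$ with $n=2$.
\end{itemize}

\subsection{Identification of the limit}

In the last process, the mean of $p_1$ given $\mathcal N$ is $a\mathcal N$. By Lemma~\ref{le:cont}, dominated convergence and \eqref{eq:mellin},
\[
\av{a\mathcal N}=\int e^y\,\mathsf K_{w_a}(y,y)\,\dd y\ \longrightarrow\ \int_0^\infty x\,\mathcal K_\alpha(x,x)\,\dd x=\theta\qquad(a\to0).
\]
The variance of $a\mathcal N$ is at most $a\av{a\mathcal N}$. Hence
\begin{equation}\label{eq:aN}
a\mathcal N\to\theta\quad\textrm{in probability.}
\end{equation}
Conditioning on $\mathcal N$ and applying \eqref{eq:univ}, we see that the points $e^y$, $y\in X_{w_a}$, converge in law to $\{T\omega_i\}$ as a point process on $]0,\infty[$. By Lemma~\ref{le:cont}, this limit is determinantal with kernel $\mathcal K_\alpha$.

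In particular $\av{T\sum_i\omega_i}=\theta=\av T$, so $\sum_i\omega_i=1$ almost surely. By Skorokhod's representation and Scheff\'e's lemma, the convergence of $\lambda^\downarrow$ holds in $\ell^1$. Finally $\int\mathcal K_\alpha(x,x)\,\dd x=\infty$, and the variance bound shows that there are almost surely infinitely many points. This proves Theorem~\ref{th:top}. \qed

\section{Average purity and entropy}\label{sec:mean}

We prove Theorem~\ref{th:mean}. Here $a=0$. It suffices to consider sequences along which $n\to2$ and $\alpha_N\to\alpha\in[0,\infty]$.

\subsection{Finite $\alpha$}

Suppose $0<\alpha<\infty$. Theorem~\ref{th:top} and \eqref{eq:mellin} give
\begin{equation}\label{eq:meanomega}
\av{\Sigma_q(\omega)}=\frac1{\av{T^q}}\int_0^\infty x^q\,\mathcal K_\alpha(x,x)\,\dd x=m_q(\alpha),\qquad q>0 .
\end{equation}
So $\av{\Sigma_q}\to m_q(\alpha)$ for $q\geq1$. The functions $q\mapsto\av{\Sigma_q}$ are analytic for ${\rm Re}\,q>0$, and they are locally uniformly bounded there by \eqref{eq:smallq}. By Vitali's theorem their derivatives at $q=1$ converge. This gives $\av{\SvN}\to-\partial_qm_q(\alpha)|_{q=1}=h(\alpha)$. The functions $m_q>0$ and $h$ are continuous in $\alpha$, so this case is settled.

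If $\alpha=0$, then $\av{\Sigma_q}\to1$ because $\av{1/\lambda_N}\to1$. Also $\SvN\leq2\ln\Sigma_{1/2}$, so $\av{\SvN}\leq2\ln(1+2\theta_N)\to0$. These limits agree with $m_q(0^+)=1$ and $h(0^+)=0$.

\subsection{Infinite $\alpha$}

Consider the probability measure $\varpi=\av{\sum_i\lambda_i\,\delta_{\sqrt{\alpha_N}\lambda_i/4}}$. Then
\[
\av{\Sigma_q}=\Big(\frac4{\sqrt{\alpha_N}}\Big)^{q-1}\int z^{q-1}\dd\varpi,\qquad
\av{\SvN}=\ln\frac{\sqrt{\alpha_N}}4-\int\ln z\;\dd\varpi .
\]
By Proposition~\ref{pr:loop} and \eqref{eq:lift}, its moment of order $2m$ tends to $4^{-m}{\rm Cat}_m$. So $\varpi$ converges, with all its positive moments, to the law $\frac4\pi\sqrt{1-z^2}\,\dd z$ on $[0,1]$.

For the entropy we also need control near $z=0$. Let $\mathcal M(x)=\#\{i:x_i>x\}$. Integration by parts along $\sum_ix_i^2\partial_{x_i}$ gives
\[
\av{p_2}=\Big\langle\sum_{i,j}\Big(x_i+x_j-\frac n2\,\frac{x_i^2+x_j^2}{x_i+x_j}\Big)\Big\rangle
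\geq\Big\langle\sum_{i,j}\min(x_i,x_j)\Big\rangle=\int_0^\infty\av{\mathcal M(x)^2}\,\dd x .
\]
By \eqref{eq:p3}, $\av{p_2}=O(\theta_N^{3/2})$. Write $p_{3/4}=\frac34\int x^{-1/4}\mathcal M(x)\,\dd x$, split the integral at $\sqrt{\theta_N}$, and apply the Cauchy--Schwarz inequality to the first part:
\[
\av{p_{3/4}}\leq\big(2\theta_N^{1/4}\av{p_2}\big)^{1/2}+\theta_N^{-1/8}\av{p_1}=O(\theta_N^{7/8}).
\]
By \eqref{eq:lift}, this says that $\int z^{-1/4}\dd\varpi$ is bounded. Hence $\ln z$ is uniformly integrable, and we obtain
\[
\av{\Sigma_q}\sim\Big(\frac4{\sqrt{\alpha_N}}\Big)^{q-1}\frac{\Gamma(\frac q2)}{\sqrt\pi\,\Gamma(\frac{q+3}2)},\qquad
\av{\SvN}=\ln\frac{\sqrt{\alpha_N}}2+\frac12+o(1).
\]
By Stirling's formula, $m_q(\alpha_N)$ and $h(\alpha_N)$ have the same asymptotics. \qed

\section{Distribution of the purity}\label{sec:tail}

We prove Theorem~\ref{th:tail}. Here $a=0$ and $\theta_N\to\theta=\alpha/2\in\,]0,\infty[$, and $N$ is large enough that $\eps N\leq1$. Constants may depend on $\alpha$ and on the auxiliary parameters $\delta,\eta,\kappa$, but not on $N$ or $S$.

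A purity as small as $S$ requires about $1/S$ eigenvalues of comparable size. We show that, to leading order, its cost is the mutual repulsion of these eigenvalues.

\subsection{Separating the top eigenvalues}

Let $Q_m$ be defined with the same $n$ as $Q_N$, and put $Z_0=1$. On ordered configurations, the density of $Q_N$ is that of $Q_m$ at $(x_1,\dots,x_m)$, multiplied by
\begin{equation}\label{eq:factor}
\frac{Z_m}{Z_N}\prod_{j>m}\Big(x_j^{\eps(j-1/2)-1}e^{-x_j}\prod_{i<j}e^{-u_n(y_j-y_i)}\Big).
\end{equation}
We have $x^{\eps(j-1/2)}\leq1+x$. By \eqref{eq:u}, we also have
\begin{equation}\label{eq:cross}
\sum_{i\leq m}u_n(y_j-y_i)\leq4\quad\textrm{if }x_1+\dots+x_m\leq1\textrm{ and }x_j\geq2 .
\end{equation}

\begin{lemma}\label{le:Z}
We have $Z_{m+1}/Z_m\geq1/C$ for $0\leq m<N$. For each $\kappa>0$, we have $Z_{m+1}/Z_m\leq C$ for $\kappa N\leq m<N$.
\end{lemma}

\begin{proof}
Use \eqref{eq:factor} with $m+1$ in place of $N$. By \eqref{eq:cross},
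\[
\frac{Z_{m+1}}{Z_m}\geq Q_m(p_1\leq1)\;e^{-4}\int_2^\infty e^{-x}\frac{\dd x}x .
\]
The probability is bounded below, since $p_1$ is Gamma of bounded shape. Dropping the interaction gives
\[
\frac{Z_{m+1}}{Z_m}\leq\Big\langle\int_{x_m}^\infty(1+x)e^{-x}\frac{\dd x}x\Big\rangle_{Q_m}\leq2+\av{\ln_+(1/x_m)}_{Q_m}.
\]
Under $Q_m$ we have $1/x_m=A_m/p_1$. For $m\geq\kappa N$ the shape $\theta_m$ is bounded away from $0$, so the last average is bounded by Lemma~\ref{le:pressure}(ii).
\end{proof}

Set $G(x,x')=\ln\frac{x+x'}{|x-x'|}$. This kernel is invariant under dilations, and
\begin{equation}\label{eq:G}
e^{-2G(x_i,x_j)}\leq e^{-u_n(y_j-y_i)}\leq2^\eps e^{-2G(x_i,x_j)} .
\end{equation}
The optimal profile of the top eigenvalues will be
\[
\rho(\xi)=\frac2{\pi^2}\,\xi\,{\rm arccosh}\frac\pi{4\xi},\qquad0<\xi<\frac\pi4 .
\]
Let $U(\xi)=2\int G(\xi,\xi')\rho(\xi')\,\dd\xi'$ and $\mathcal E=\iint G\rho\rho$. Appendix~\ref{app:rho} shows that $U(\xi)\geq\xi-\xi^2$, with equality on the support of $\rho$, and that
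\begin{equation}\label{eq:rho}
\int\frac\rho\xi=\frac14,\quad\int\rho=\frac1{16},\quad\int\xi\rho=\frac{\pi^2}{384},\quad\int\xi^2\rho=\frac{\pi^2}{768},\quad\mathcal E=\frac{\pi^2}{1536}.
\end{equation}

\subsection{Small purity: upper bound}

We follow Onsager's method of bounding an energy below by a positive definite regularization. For $\eta>0$, let
\[
G_\eta(\xi,\xi')=\frac12\ln\Big(1+\frac{4\xi\xi'}{(\xi-\xi')^2+\eta^2}\Big)=2\int_0^\infty\sin(p\xi)\sin(p\xi')\,e^{-\eta p}\,\frac{\dd p}p .
\]
This kernel is nonnegative and positive definite, and it increases to $G$ as $\eta\downarrow0$. Define $U_\eta$ like $U$, with $G_\eta$ in place of $G$.

The functions $U_\eta(\xi)/\xi$ extend continuously to $[0,1]$. They increase to the continuous positive function $U(\xi)/\xi$; at $\xi=0$ this follows from the first identity in \eqref{eq:rho}. Given $\delta>0$, Dini's theorem therefore provides $\eta$ such that $(1+\delta)U_\eta(\xi)\geq(\xi-\xi^2)_+$ for all $\xi>0$. Positivity of the $G_\eta$-energy of $\sum_i\delta_{\xi_i}-(1+\delta)M\rho$ now gives, for any $M>0$ and any finite configuration,
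\begin{equation}\label{eq:onsager}
e^{-\sum_{i\neq j}G(\xi_i,\xi_j)+M\sum_i(\xi_i-\xi_i^2)}\leq e^{(1+\delta)^2M^2\mathcal E}\prod_i\Big(1+\frac{2\xi_i}\eta\Big)e^{-M(\xi_i^2-\xi_i)_+}.
\end{equation}

Take $t\geq1$ and $M=t^2$, and consider $\Lambda=\av{e^{(t+1)p_1-p_2}}$. We decompose it according to the number $k=N-m$ of points above $1/t$. The $m$ lower points contribute at most $e^{2A_m}$ to the exponential. By Lemma~\ref{le:pressure}(i), under $Q_m$ the variable $A_m$ is dominated by $1+\sum_le^{-\tau_l}$, where $(\tau_l)$ is a Poisson process of rate $\theta_N$ on $\mathbb R_+$. Hence
\[
\av{e^{2A_m}}_{Q_m}\leq\exp\Big\{2+\theta_N\int_0^1(e^{2s}-1)\frac{\dd s}s\Big\}\leq C .
\]
In \eqref{eq:factor}, drop the interaction between the two groups and write $x_j=t\xi_j$ for the upper points. The factors $2^\eps$ from \eqref{eq:G} have product at most $2^k$. Lemma~\ref{le:Z} and \eqref{eq:onsager} give
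\[
\Lambda\leq Ce^{(1+\delta)^2M^2\mathcal E}\sum_{k\geq0}\frac{(2CJ)^k}{k!},
\]
where
\[
J=\int_{1/M}^\infty(1+t\xi)\Big(1+\frac{2\xi}\eta\Big)e^{-M(\xi^2-\xi)_+}\frac{\dd\xi}\xi=O(t).
\]
On the other hand $p_2=p_1^2\Sigma_2$, with $p_1$ independent of $\Sigma_2$. Therefore
\[
\Lambda\geq\Pb(\Sigma_2\leq S)\int_{t/2S}^{1+t/2S}\frac{x^{\theta_N-1}}{\Gamma(\theta_N)}\,e^{tx-Sx^2}\dd x
\geq\Pb(\Sigma_2\leq S)\;\frac S{Ct}\;e^{M/4S}.
\]
We choose $M=192/(\pi^2S)$ and obtain
\[
\ln\Pb(\Sigma_2\leq S)\leq\big((1+\delta)^2-2\big)\frac{24}{\pi^2S^2}+O(S^{-1/2}).
\]
Since $\delta$ is arbitrary, this is the upper bound in \eqref{eq:left}.

\subsection{Small purity: lower bound}

Restrict $\rho$ to $[\delta,\pi/4]$, dilate it by $2/\delta$, and normalize it. This gives a bounded probability density $f$ with compact support in $[2,\infty[$. By \eqref{eq:rho}, as $\delta\to0$,
\[
e_f:=\iint Gff\to\frac{\pi^2}6,\qquad s_f:=\frac{\int x^2f}{(\int xf)^2}\to\frac{12}{\pi^2}.
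\]
Let $k=\lceil(1+\delta)s_f/S\rceil$ and $m=N-k$. For small $\delta$, the assumption $\liminf NS>12/\pi^2$ gives $m\geq\kappa N$ for some $\kappa>0$ and all large $N$.

Let $\mathcal A$ be the set of $z\in({\rm supp}\,f)^k$ such that
\[
\sum_{i\neq j}G(z_i,z_j)\leq(1+\delta)e_fk^2,\qquad1+\sum_iz_i^2\leq S\Big(\sum_iz_i\Big)^2 .
\]
Since $G\in L^2(f\otimes f)$, the law of large numbers gives $f^{\otimes k}(\mathcal A)\to1$. As $f$ is bounded, $\mathcal A$ has volume at least $C^{-k}$.

If the $m$ lower points have sum at most $1$ and the $k$ upper points lie in $\mathcal A$, then $\Sigma_2\leq S$. By \eqref{eq:factor}, \eqref{eq:cross}, \eqref{eq:G} and Lemma~\ref{le:Z},
\[
\Pb(\Sigma_2\leq S)\geq\frac{C^{-k}}{k!}\,e^{-(1+\delta)e_fk^2}.
\]
Since $e_fs_f^2\to24/\pi^2$ as $\delta\to0$, this completes the proof of \eqref{eq:left}.

\subsection{Tails of the limiting law}

Fix $\delta>0$ and a sequence $S_j\to0$. For each $j$, Theorem~\ref{th:top} gives
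\[
\limsup_N\Pb(\Sigma_2\leq S_j)\leq\Pb(\Sigma_2(\omega)\leq S_j)\leq\liminf_N\Pb\big(\Sigma_2\leq(1+\delta)S_j\big).
\]
Choose an increasing sequence $N_j\geq2/S_j$ such that both inequalities hold at $N=N_j$ up to an additive error $\exp(-S_j^{-3})$. Applying \eqref{eq:left} along $N_j$ and letting $\delta\to0$ proves \eqref{eq:left} for $\omega$.

For the other tail, note that $\sum_{i\geq2}\omega_i^q\leq2^{1-q}$ for $q\geq1$. So \eqref{eq:meanomega} and \eqref{eq:mq} give
\[
\av{\omega_1^q}\sim\frac c{2\pi}\,\Gamma(\theta)\,q^{-\theta}\qquad(q\to\infty).
\]
By Karamata's Tauberian theorem, $\Pb(-\ln\omega_1\leq\delta)\sim c\,\delta^\theta/(2\pi\theta)$ as $\delta\to0$. Finally, $\omega_1^2\leq\Sigma_2\leq\min\{\omega_1,\ \omega_1^2+(1-\omega_1)^2\}$. Hence $1-\Sigma_2\sim-2\ln\omega_1$ when either side tends to $0$, and \eqref{eq:right} follows. \qed

\section{Bulk and smallest eigenvalues}\label{sec:bulk}

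\subsection{Equilibrium at constant pressure}

Fix $\theta>0$. For $g\in\,]0,\infty[^{\mathbb Z}$, set $y_0=0$ and $y_{j+1}-y_j=g_j$. Let $\Omega$ be the set of $g$ with $\sum_je^{-|y_j|}<\infty$. For $r\geq1$, call $g_{-r},\dots,g_{r-1}$ the \emph{inner} gaps. The energy which depends on them,
\[
H_r=\theta\sum_{j=-r}^{r-1}g_j+\sum_{i<j,\ i<r,\ j>-r}u(y_j-y_i),
\]
is finite on $\Omega$. Let $\gamma_r$ be the Markov kernel which resamples the inner gaps with density proportional to $e^{-H_r}$. A \emph{Gibbs state at pressure $\theta$} is a probability measure on $\Omega$ invariant under every $\gamma_r$.

\begin{lemma}\label{le:unique}
There is at most one Gibbs state at pressure $\theta$.
\end{lemma}

\begin{proof}
We adapt the bounded boundary energy argument of \cite{BLP}. Let $\mathsf P$ be a Gibbs state. Let $W\geq0$ be the part of $H_r$ coming from pairs with $i<-r$ or $j>r$. Let $\mathsf P^0$ be the law of the inner gaps with density proportional to $e^{-(H_r-W)}$. Let $\tilde{\mathsf P}$ be the product of $\mathsf P^0$ and the $\mathsf P$-law of the outer gaps.

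As in Lemma~\ref{le:pressure}(i), the gaps under $\tilde{\mathsf P}$ dominate independent exponential variables of rate $\theta$. Every pair in $W$ straddles $g_{-r-1}$ or $g_r$, and a given gap is straddled by $l$ pairs with $j-i=l$. Therefore, uniformly in $r$,
\[
\tilde{\mathsf P}(W)\leq2\sum_{l\geq1}l\,\Big\langle u\Big(\frac{E_1+\dots+E_l}\theta\Big)\Big\rangle=2\int_0^\infty\theta(1+\theta s)\,u(s)\,\dd s=:C<\infty .
\]
We have $\dd\mathsf P=Y^{-1}e^{-W}\dd\tilde{\mathsf P}$, where $Y=\mathsf P^0(e^{-W})\leq1$ is a function of the outer gaps. By Jensen's inequality, $\mathsf P(-\ln Y)\leq C$. For an event $\mathcal A$ depending on the inner gaps and any $R>0$, Markov's inequality gives
\[
\mathsf P^0(\mathcal A)\leq e^R\,\mathsf P(\mathcal A)+C/R,\qquad\mathsf P(\mathcal A)\leq e^R\,\mathsf P^0(\mathcal A)+C/R .
\]
Any two Gibbs states thus satisfy, for all $R,R'>0$,
\[
\mathsf P'(\mathcal A)\leq e^R\big(e^{R'}\mathsf P(\mathcal A)+C/R'\big)+C/R .
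\]
This holds for all local events, hence for all events. It follows that $\mathsf P'\ll\mathsf P$.

Conditioning a Gibbs state on a tail event of positive probability gives a Gibbs state. The original state is absolutely continuous with respect to it, so the event has probability $1$. By backward martingale convergence, $\gamma_r(\mathcal A\mid g)$ then tends to $\mathsf P(\mathcal A)$ for $\mathsf P$-almost all $g$, and to $\mathsf P'(\mathcal A)$ for $\mathsf P'$-almost all $g$. Since $\mathsf P'\ll\mathsf P$, these numbers are equal.
\end{proof}

\begin{proposition}\label{pr:local}
There is a Gibbs state $\mathsf P_\theta$ at pressure $\theta$. If $\eps\to0$, $a\to0$, $\theta_k\to\theta$ and $N-k\to\infty$, then $(g_{k+j})_{j\in\mathbb Z}$ converges under $Q_N$ to $\mathsf P_\theta$.
\end{proposition}

\begin{proof}
The assumptions imply $k\to\infty$ and $\theta_{k+j}\to\theta$ for each $j$. Shift all labels by $k$. By Lemma~\ref{le:pressure}(i) and (iii), each gap is tight in $]0,\infty[$. Let $\mathsf P$ be a limit point. Since $\sum_je^{-|y_j-y_0|}\leq A_0+B_0$ has bounded mean, Fatou's lemma gives $\mathsf P(\Omega)=1$.

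Fix $l>r$, and consider the conditional law of the inner gaps given the other coordinates in \eqref{eq:gaps}. Truncate its energy by discarding the terms $x_i$ and the pairs with $i<-l$ or $j>l$. By \eqref{eq:u}, the discarded part lies between $0$ and
\[
\Delta_l=\frac{4(2r+A_{-r})B_{l+1}}{e^{y_{l+1}-y_r}-1}+\frac{4(2r+B_r)A_{-l-1}}{e^{y_{-r}-y_{-l-1}}-1}.
\]
This bound does not depend on the inner gaps. So truncation changes the conditional law by at most $\Delta_l$ in total variation. By Lemma~\ref{le:pressure}(i) and (ii), $\Delta_l\to0$ in probability when $N\to\infty$ and then $l\to\infty$.

The truncated kernel depends continuously on $n$ and on finitely many gaps and pressures. Call it $\gamma_{r,l}$ when $n=2$ and all pressures equal $\theta$. For bounded continuous local $F$, we obtain $\mathsf P(F)-\mathsf P(\gamma_{r,l}F)\to0$ as $l\to\infty$. On $\Omega$ we have $\gamma_{r,l}F\to\gamma_rF$. Hence $\mathsf P$ is a Gibbs state, and Lemma~\ref{le:unique} concludes the proof.
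\end{proof}

\subsection{Identification of the equilibrium}

Let $\theta=\alpha/2$, and let $\mathsf P^\Xi$ be the law of the gap sequence of $\Xi_\alpha$. To prove Theorem~\ref{th:bulk}(a), it remains to show that $\mathsf P_\theta=\mathsf P^\Xi$.

Take $F$ continuous with compact support in $]0,\infty[^{2r}$. For a point $y$ of a configuration, let $F_y$ be the value of $F$ on the $r$ gaps on each side of $y$, or $0$ if there are too few points. With $R=a^{-1/2}$, we compute in two ways the limit as $a\to0$ of
\[
I_a=\frac1R\Big\langle\sum_{y\in X_{w_a}\cap[-2R,-R]}F_y\Big\rangle .
\]

First, $w_a(z+\cdot)\to1$ pointwise whenever $z\to-\infty$ and $az\to0$. By Lemma~\ref{le:cont}, $X_{w_a}-z$ then converges to $\Xi_\alpha$. The sum of $F_y$ over a unit interval is a local functional, almost surely continuous at $\Xi_\alpha$, with bounded second moment. Its mean therefore tends to $\varrho\,\mathsf P^\Xi(F)$, uniformly over the unit intervals in $[-2R,-R]$. Hence $I_a\to\varrho\,\mathsf P^\Xi(F)$.

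Second, let $s\in\{1,2\}$. By Lemma~\ref{le:cont} and the bound $\mathsf K_{w_a}(y,y)\leq cw_a(y)/2\pi$, the number of points above $-sR$ has mean $\varrho sR+o(R)$. Its variance is $O(R)$. Up to an error $o(1)$ in $I_a$, we may therefore sum over the points whose rank $j$ from the top lies in $[\varrho R,2\varrho R]$. Given $\mathcal N$, such a point has label $k=\mathcal N+1-j$. Its pressure $ak=a\mathcal N-O(\sqrt a)$ tends to $\theta$ by \eqref{eq:aN}, and $\mathcal N-k\to\infty$. Proposition~\ref{pr:local} gives $I_a\to\varrho\,\mathsf P_\theta(F)$.

Comparing the two limits proves Theorem~\ref{th:bulk}(a).

\subsection{Smallest eigenvalues}

Let $a=0$. In the coupling of Lemma~\ref{le:pressure},
\begin{equation}\label{eq:close}
\av{|g_k-E_k/\theta_k|}\leq3+2\ln(1+\theta_{k+1}).
\end{equation}
Multiplying by $\theta_k=\eps k^2/2$ proves Theorem~\ref{th:bulk}(b).

Next, $-\ln\lambda_1=\sum_{k<N}g_k-\ln\lambda_N$ and $1/N\leq\lambda_N\leq1$. Summing \eqref{eq:close} gives
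\[
\Big\langle\Big|-\frac\eps2\ln\lambda_1-\sum_{k<N}\frac{E_k}{k^2}\Big|\Big\rangle=O(\eps N\ln N).
\]
The variable $\sum_{k\geq1}E_k/k^2$ has distribution function $t\mapsto\sum_{m\in\mathbb Z}(-1)^me^{-m^2t}$ for $t>0$ \cite[formula (38)]{BPY}. Taking $t=-\ln z$ proves Theorem~\ref{th:bulk}(c). \qed

\appendix

\section{Integrals of the two kernels}\label{app:int}

Bessel's equation gives Lommel's formula
\[
\int_1^\infty K_\nu(bt)K_\nu(b't)\,t\,\dd t=\frac{bK_{\nu+1}(b)K_\nu(b')-b'K_{\nu+1}(b')K_\nu(b)}{b^2-b'^2}.
\]
So \eqref{eq:mac} is the kernel (13) of \cite{Petrov}. On the diagonal,
\[
\mathcal K_\alpha(x,x)=\frac c{2\pi^2x}\int_x^\infty sK_\nu(s/2)^2\,\dd s .
\]
We use the classical integral \cite[6.576]{GR}
\[
\int_0^\infty t^{s-1}K_\nu(t)^2\,\dd t=\frac{\sqrt\pi\,\Gamma(\frac s2)\Gamma(\frac s2+\nu)\Gamma(\frac s2-\nu)}{4\,\Gamma(\frac{s+1}2)},\qquad s>2|{\rm Re}\,\nu|,
\]
with $s=q+2$. Fubini's theorem and the duplication formula give, for $q>0$,
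\begin{equation}\label{eq:mellin}
\int_0^\infty x^q\,\mathcal K_\alpha(x,x)\,\dd x=\frac c{2\pi}\,\Gamma(q)\,\frac{\Gamma(1+\frac q2+\nu)\Gamma(1+\frac q2-\nu)}{\Gamma(\frac{q+1}2)\Gamma(\frac{q+3}2)}.
\end{equation}
At $q=1$ this equals $\alpha/2$, by the reflection formula.

The operator $\mathsf K_1$ has Fourier symbol $c/(c+\cosh\pi p)$. Its kernel is \eqref{eq:bulk}, because \cite[3.983]{GR}
\[
\int_0^\infty\frac{\cos(py)\,\dd p}{\cosh\pi p+\cos\pi\nu}=\frac{\sinh\nu y}{\sin\pi\nu\,\sinh y}.
\]

\section{The optimal profile}\label{app:rho}

Let $\rho_b(\xi)=\xi/\sqrt{b^2-\xi^2}$ on $]0,b[$, and $\rho_b=0$ elsewhere. Then $\rho=\frac2{\pi^2}\int_0^{\pi/4}\rho_b\,\dd b$. The standard logarithmic potential of the first Chebyshev polynomial gives
\[
\int G(\xi,\xi')\rho_b(\xi')\,\dd\xi'=-\int_{-b}^b\frac{s\ln|\xi-s|}{\sqrt{b^2-s^2}}\,\dd s=\pi\Big(\xi-\sqrt{(\xi^2-b^2)_+}\Big).
\]
Hence
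\[
U(\xi)=\xi-\frac4\pi\int_0^{\min(\xi,\pi/4)}\sqrt{\xi^2-b^2}\,\dd b\ \geq\ \xi-\xi^2,
\]
with equality for $\xi\leq\pi/4$. The moments of $\rho_b$ of orders $-1,0,1,2$ are $\pi/2$, $b$, $\pi b^2/4$ and $2b^3/3$. Integrating over $b$ gives the first four identities in \eqref{eq:rho}. The last one follows from $\mathcal E=\frac12\int U\rho=\frac12\int(\xi-\xi^2)\rho$.

\end{document}
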